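\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Correlation bounds and clustering for $\beta\le4$]{Correlation bounds for $\beta$-ensembles, and clustering in the two-dimensional one-component plasma, for $\beta\le 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a $\beta$-ensemble in the complex plane with $0<\beta\le4$ and an arbitrary weight, we bound the pair distribution function in terms of the integral obtained by inserting two half charges. For the one-component plasma on the sphere, in the same range of $\beta$, we deduce that all correlation functions factorise at separation $d$ with relative error $O(d^{-\beta/4})$, uniformly in the number of particles. Every large $N$ limit point is therefore a homogeneous, isotropic and mixing point process. The same estimate holds in the bulk of the planar plasma with a regular confining potential. The range goes past the determinantal value $\beta=2$ and includes the bosonic Laughlin state $\beta=4$. On the real line we obtain a square integrable bound on the pair correlation which is independent of the weight and of $N$. The two weight independent bounds fail for every $\beta>4$.
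\end{abstract}

\maketitle

\setcounter{section}{-1}
\section{Prologue}

Much of what can be computed exactly for the $\beta$-Jacobi ensemble comes from the Selberg correlation integrals
$$
\int_0^1dt_1\cdots\int_0^1dt_N\,\prod_{l=1}^Nt_l^{\lambda_1}(1-t_l)^{\lambda_2}(x-t_l)^{\alpha}\prod_{1\le j<k\le N}|t_k-t_j|^\beta .
$$
A differential-difference system, which grew out of the work of Aomoto \cite{Ao87,Fo93}, raises $\alpha$ by one. Forrester and Kumar \cite{FK20} start it from $\alpha=0$ and from $\alpha=-\beta/2$, and arrive at finite formulas for the distribution of the largest eigenvalue. In the log-gas picture the exponent $\alpha=\beta$ describes one further particle at $x$. Thus their second starting point is a charge of magnitude one half.

These recurrences are tied to the classical weights, and no counterpart is known for particles in the plane. It is natural to ask whether any relation between integrals with inserted charges survives when the weight is arbitrary. We show that one does. It is a triangle inequality linking the exponents $0$, $\beta/2$ and $\beta$, and it holds precisely for $\beta\le4$. It is strong enough to prove that correlations decay in the two-dimensional plasma throughout that range.

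\section{Introduction}

\subsection{The ensembles}
Let $N\ge2$ and $\beta>0$. By a \emph{weight} we mean a positive measure $\mu$ on $\C$, with at least $N$ points in its support, such that $\int(1+|z|)^{\beta(N-1)}d\mu<\infty$. With $\Delta$ denoting the Vandermonde product, the corresponding $\beta$-ensemble is the probability measure proportional to
\begin{equation}\label{ens}
|\Delta(z_1,\dots,z_N)|^\beta\,d\mu(z_1)\cdots d\mu(z_N).
\end{equation}
For $X\in\C^k$, $0\le k\le N$, put
$$
Z_k(X)=\frac1{(N-k)!}\int|\Delta(X,T)|^\beta\,d\mu^{\otimes(N-k)}(T).
$$
The $k$-point correlation function with respect to $\mu$ is $\rho_{(k)}=Z_k/Z_0$, and the pair distribution function is
\begin{equation}\label{g}
g(x,y)=\frac{\rho_{(2)}(x,y)}{\rho_{(1)}(x)\rho_{(1)}(y)}=\frac{Z_0\,Z_2(x,y)}{Z_1(x)Z_1(y)}.
\end{equation}
Dividing one particle into half charges at $x$ and $y$ gives
\begin{equation}\label{B}
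\begin{gathered}
H(x,y)=\frac1{(N-1)!}\int|\Delta(x,T)\Delta(y,T)|^{\beta/2}\,d\mu^{\otimes(N-1)}(T),\\
B(x,y)=\frac{H(x,y)}{\sqrt{Z_1(x)Z_1(y)}}.
\end{gathered}
\end{equation}
By the Cauchy--Schwarz inequality $0\le B\le1$. Note that conditioning (\ref{ens}) to have a particle at $a$ gives another ensemble of the same form, with $N-1$ particles and weight $|z-a|^\beta d\mu(z)$.

When $\mu$ is supported on the real line, (\ref{ens}) includes the Gaussian, Laguerre and Jacobi ensembles. When $\mu$ has a smooth density in the plane, it is the two-dimensional one-component plasma at coupling $\Gamma=\beta$; see e.g.~\cite{Fo10}.

\subsection{Significance of the decay of correlations}
Simulations indicate that the plasma is a fluid up to $\beta\approx140$, where it freezes \cite{CLWH82}. This belief underlies the theory of the fractional quantum Hall effect. For $\beta=2m$ the plasma is the squared modulus of Laughlin's wave function at filling $1/m$ \cite{La83,Ha83}, and this is the reason that the state is taken to be a liquid. The first case which is not a free fermion state is the bosonic state $m=2$.

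At $\beta=2$ the correlations are determinants and have Gaussian decay. A first order expansion in $\beta-2$ suggests that $g$ overshoots $1$ as soon as $\beta>2$ \cite{Ja81}. For $\beta=4$ and $6$ there are exact computations at small $N$ \cite{TF99}, and clustering has been proved for Laughlin states on a sufficiently thin cylinder \cite{JLS09}. At every $\beta$ one has local laws \cite{AS21}, upper bounds on the correlation functions \cite{Th24} and hyperuniformity \cite{Le21}. Being valid at all temperatures, these do not distinguish a fluid from a solid. Nor does an argument of Mermin--Wagner type, since a two-dimensional solid is expected to retain long range order in the orientation of its bonds \cite{Me68b,NH79}.

The closest earlier work is that of Boursier and Lebl\'e \cite{BL26}, who establish the existence of a fluid phase under the assumption $\beta\le2$. This assumption enters their argument through the sign of $2-\beta$ in a plurisubharmonicity property. We know of no earlier proof of clustering for the fully two-dimensional plasma at any $\beta>2$.

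\subsection{Our study}
The basic result involves no assumption on the weight.

\begin{theorem}\label{T1}
Let $0<\beta\le4$. For every $N\ge2$, every weight $\mu$ and all $x,y\in\C$,
\begin{equation}\label{main}
\big|1-\sqrt{g(x,y)}\big|\le B(x,y).
\end{equation}
\end{theorem}

The right hand side measures the overlap between the ensemble conditioned at $x$ and the ensemble conditioned at $y$. In a plasma it is small at any temperature, because the two can be told apart by their electric fields. We apply (\ref{main}) in three settings.

\begin{enumerate}
\item \emph{The sphere.} There are $N$ particles on a sphere of area $\pi N$, with probability density proportional to $\prod_{j<k}|\mathbf r_j-\mathbf r_k|^\beta$. Distances are chordal. Stereographic projection brings this to the form (\ref{ens}).
\item \emph{The plane.} Here $d\mu=e^{-\beta NV(z/\sqrt N)}d^2z$, where $V\in C^3(\C)$, the Laplacian $\nabla^2V$ is bounded above, and $V(z)/\log|z|\to\infty$ as $|z|\to\infty$. The bulk is $\sqrt N\,\Omega$, where $\Omega$ is a fixed open subset of the support of the equilibrium measure with $\inf_\Omega\nabla^2V>0$. The standard plasma has $V=|z|^2/2$, with $\Omega$ the unit disk.
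\item \emph{The line.} The weight is supported on $\R$ and is otherwise arbitrary.
\end{enumerate}

\begin{theorem}\label{T2}
Let $0<\beta\le4$ and $k,l\ge1$, $k+l\le N$. Let $X$ be a list of $k$ points, $Y$ a list of $l$ points, and $d$ the least distance from a point of $X$ to a point of $Y$. In case (1),
\begin{equation}\label{cl}
\big|\rho_{(k+l)}(X,Y)-\rho_{(k)}(X)\rho_{(l)}(Y)\big|\le\frac{C}{(1+d)^{\beta/4}}\,\rho_{(k)}(X)\rho_{(l)}(Y),
\end{equation}
where $C$ depends only on $\beta,k,l$. In case (2) the same holds with $(1+d)^{\beta/4}$ replaced by $(r_Xr_Y)^{\beta/8}$, where
$$
r_X=\max\big\{1,\ \min\big(d,\ \dist(X,\C\setminus\sqrt N\,\Omega)\big)\big\},
$$
$r_Y$ is defined likewise, and $C$ depends also on $V$ and $\Omega$.
\end{theorem}

In particular $|g-1|\le C(1+d)^{-\beta/4}$ on the sphere. For the bosonic Laughlin state the error in (\ref{cl}) is $O(1/d)$.

\begin{corollary}\label{C3}
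Let $0<\beta\le4$. As $N\to\infty$ the plasma on the sphere, seen in a tangent plane, is tight. Every limit point has density $1/\pi$, is invariant under all Euclidean motions, satisfies (\ref{cl}) almost everywhere, and is mixing under translations. In such a limit let
$$
\Psi(a)=\sum_{j\ne k}\chi(|z_j-a|)\,\chi(|z_k-a|)\,e^{6i\arg(z_j-z_k)},
$$
with $\chi$ bounded, measurable and compactly supported, be the bond orientational order parameter. Then $\E\,\Psi(0)\overline{\Psi(a)}=O(|a|^{-\beta/4})$ as $|a|\to\infty$.
\end{corollary}

Thus there is no long range orientational order. For $1<\beta\le4$ the decay is also faster than the rate $|a|^{-\eta}$, $\eta\le1/4$, predicted for a hexatic phase \cite{NH79}.

\begin{theorem}\label{T4}
Let $0<\beta\le4$. In case (3), for every $N\ge2$ and every $x\in\R$,
\begin{equation}\label{line}
\int\big(1-\sqrt{g(x,y)}\big)^2\rho_{(1)}(y)\,d\mu(y)\le1 .
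\end{equation}
\end{theorem}

This applies to the Jacobi ensemble with any parameters, and equally to that ensemble conditioned on the gap $(s,1)$ considered in \cite{FK20}.

We first prove (\ref{main}) for $\beta=4$, by regarding $|\Delta|^4$ as a product of two determinantal weights. A maximum principle then carries the inequality to all smaller $\beta$. After that it remains to estimate $B$ in each of the three cases. In the Appendix we show that Theorems \ref{T1} and \ref{T4} are false for every $\beta>4$.

\section{Derivation of the bounds}

\subsection{The coupling $\beta=4$}\label{S2.1}
For $x=y$ we have $g=0$ and $B=1$, so suppose $x\ne y$. Then (\ref{main}) reads
\begin{equation}\label{tri}
\Big|\sqrt{Z_0Z_2(x,y)}-\sqrt{Z_1(x)Z_1(y)}\Big|\le H(x,y).
\end{equation}
For any $\beta$ it suffices to prove this when $\mu$ has finite support avoiding $x$ and $y$. Indeed monotone convergence reduces us to compact support, and then all the integrals are continuous under weak convergence of measures on a fixed disk. So let $x_1=x$, $x_2=y$, $x_3,\dots,x_n$ be distinct, with $n\ge N+2$, and let $\mu=\sum_{j\ge3}\mu_j\delta_{x_j}$ with $\mu_j>0$. For $S\subset\{1,\dots,n\}$ write $\Delta_S=\Delta((x_j)_{j\in S})$.

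A polynomial has the \emph{half-plane property} if it does not vanish when all its variables have positive real part. By the theorems of Gauss--Lucas and Hurwitz, this property is preserved by differentiating in a variable and by setting a variable to zero, unless the result vanishes identically. For these facts, and for the determinantal and quadratic examples used next, see \cite{COSW04}. The contraction of two such polynomials is a device from Lee--Yang theory \cite{LS81}, and the factorisation of the Laughlin state into two free fermion states is the parton picture of \cite{Jai89}.

With $\mathbf v_j=(1,x_j,\dots,x_j^{N-1})^T$, the Cauchy--Binet formula gives
$$
f(z):=\det\Big(\sum_{j=1}^nz_j\mathbf v_j\mathbf v_j^\dagger\Big)=\sum_{|S|=N}|\Delta_S|^2\prod_{j\in S}z_j .
$$
If all $\Re z_j>0$ the matrix has positive definite Hermitian part, so $f$ has the half-plane property. The same is then true of
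$$
f(z)\,f(1/z_1',\dots,1/z_n')\prod_{j=1}^nz_j'=\sum_{|S|=|S'|=N}|\Delta_S|^2|\Delta_{S'}|^2\prod_{j\in S}z_j\prod_{j\notin S'}z_j' .
$$
For $j\ge3$ substitute $z_j=\mu_jt_j$ and $z_j'=t_j$, and take the coefficient of $t_3\cdots t_n$. This selects the pairs $S,S'$ which agree outside $\{1,2\}$. The result, with all integrals taken at $\beta=4$, is the quadratic form
$$
\mathcal Q=Z_2(x,y)\,z_1z_2+Z_0\,z_1'z_2'+Z_1(x)\,z_1z_2'+Z_1(y)\,z_2z_1'+H(x,y)(z_1z_1'+z_2z_2').
$$
It is nonzero, so it has the half-plane property.

Let $\mathbf e=(1,1,1,1)$, so that $\mathcal Q(\mathbf e)>0$. Suppose a real vector $\mathbf h$ is $\mathcal Q$-orthogonal to $\mathbf e$ and has $\mathcal Q(\mathbf h)>0$. Scaling $\mathbf h$ we would get $\mathcal Q(\mathbf e+i\mathbf h)=0$, which is impossible. So $\mathcal Q$ is negative semidefinite on the three-dimensional orthogonal complement of $\mathbf e$, and its determinant is at most zero. Up to a positive factor that determinant is
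$$
a^2+b^2+c^2-2ab-2bc-2ca,\qquad a=Z_0Z_2(x,y),\quad b=Z_1(x)Z_1(y),\quad c=H(x,y)^2.
$$
This equals $\big(c-(\sqrt a-\sqrt b)^2\big)\big(c-(\sqrt a+\sqrt b)^2\big)$. Hence $c\ge(\sqrt a-\sqrt b)^2$, which is (\ref{tri}) for $\beta=4$.

\subsection{Lowering the coupling}\label{S2.2}
Fix $n\ge N$. For $u\in\R^n$ and a list $\mathbf x$ of $n$ distinct points, define a probability distribution on the $N$-element subsets of $\{1,\dots,n\}$ by
\begin{equation}\label{P}
P_S\propto e^{u(S)}|\Delta_S|^\beta,\qquad u(S)=\sum_{j\in S}u_j .
\end{equation}

\begin{proposition}\label{P5}
Let $\mathbb F=\R$ or $\C$. Let $A_i,A_i'$ $(0\le i\le m)$ be fixed nonzero linear forms in the $P_S$ with nonnegative coefficients. Suppose that
\begin{equation}\label{pt}
\sqrt{A_0A_0'}\le\sum_{i=1}^m\sqrt{A_iA_i'}
\end{equation}
holds at $\beta=\beta_1$, for all $u\in\R^n$ and all distinct $x_1,\dots,x_n\in\mathbb F$. Then the same is true for every $0<\beta<\beta_1$.
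\end{proposition}

The idea is to maximise the violation of (\ref{pt}) over both the weights and the positions of the sites. The following lemma shows that at a maximum the violation cannot decrease with $\beta$. Write
$$
\ell_{jk}=\log|x_j-x_k|,\qquad\Lambda=\Big(1+\sum_{j<k}\ell_{jk}^2\Big)^{1/2}.
$$

\begin{lemma}\label{L6}
Let $D$ be a real symmetric $n\times n$ matrix with zero diagonal and zero row sums. Suppose that $h^TDh\le(b\cdot h)^2$ for some $b\in\R^n$ and all $h\in\R^n$. Suppose also that
\begin{equation}\label{st}
\sum_{k\ne j}\frac{D_{jk}-c_{jk}}{x_j-x_k}=0\qquad(j=1,\dots,n),
\end{equation}
where $c_{jk}=c_{kj}$ and $|c_{jk}|\le\theta/\Lambda$. Then $\sum_{j<k}D_{jk}\ell_{jk}\ge-C_n\theta$, with $C_n$ depending only on $n$.
\end{lemma}

\begin{proof}
Translate so that $x_1=0$. For $\xi\in\C$ let $w_j=1/(\xi-x_j)$ and $q(\xi)=w^TDw$. For each $\xi$ choose $\omega$ of modulus one such that $h=\Re(\omega w)$ is orthogonal to $b$. Then
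$$
0\ge2h^TDh=w^TD\bar w+\Re(\omega^2q),
$$
so $w^TD\bar w\le|q|$. Since $\Re(w_j\bar w_k)=\nabla\log|\xi-x_j|\cdot\nabla\log|\xi-x_k|$, Green's formula gives, for $j\ne k$,
$$
\int_{|\xi|<R}\Re(w_j\bar w_k)\,d^2\xi=2\pi(\log R-\ell_{jk})+o(1)\qquad(R\to\infty).
$$
The entries of $D$ sum to zero, and therefore
\begin{equation}\label{area}
-4\pi\sum_{j<k}D_{jk}\ell_{jk}\le\int_\C|q|\,d^2\xi .
\end{equation}

Now $w_jw_k=(w_j-w_k)/(x_j-x_k)$, so (\ref{st}) says that $q=\sum_{j\ne k}c_{jk}w_jw_k$. Take $R=2\max_j|x_j|$. The integral of $|w_jw_k|$ over $|\xi|\le R$ is at most $C(1+\log R-\ell_{jk})\le C'\Lambda$. So this disk contributes $O_n(\theta)$ to (\ref{area}). Because the row sums vanish, we also have
$$
q=\sum_{j,k}D_{jk}(w_j-1/\xi)(w_k-1/\xi)=O(\xi^{-4}).
$$
On $|\xi|=R$ we have $|q|\le4n^2\theta/R^2$. The maximum modulus principle, applied to $\xi^4q$, gives $|q|\le4n^2\theta R^2|\xi|^{-4}$ for $|\xi|\ge R$. Thus the exterior also contributes $O_n(\theta)$.
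\end{proof}

\begin{proof}[Proof of Proposition \ref{P5}]
Let $G=\sqrt{A_0A_0'}-\sum_{i\ge1}\sqrt{A_iA_i'}$. This is smooth and homogeneous of degree one on the open positive orthant, and is bounded on probability vectors. Let $\mathcal G(u,\mathbf x,\beta)$ be its value at (\ref{P}). Put
$$
\nu_S=P_S\Big(\frac{\partial G}{\partial P_S}-G\Big),\qquad D_{jk}=\sum_{S\ni j,k}\nu_S .
$$
Since $\sum_S|P_S\,\partial G/\partial P_S|\le\sum_{i\ge0}\sqrt{A_iA_i'}$, the matrix $D$ is bounded uniformly in $(u,\mathbf x,\beta)$. As $|S|=N$, we have $\sum_kD_{jk}=ND_{jj}$. The function $\mathcal G$ depends on $\mathbf x$ and $\beta$ only through the numbers $\beta\ell_{jk}$, and differentiation gives
\begin{equation}\label{first}
\frac{\partial\mathcal G}{\partial u_j}=D_{jj},\qquad\frac{\partial\mathcal G}{\partial(\beta\ell_{jk})}=D_{jk},\qquad\frac{\partial\mathcal G}{\partial\beta}=\sum_{j<k}D_{jk}\ell_{jk}.
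\end{equation}
For $h\in\R^n$, with $\dot P_S=h(S)P_S$, a second differentiation gives
\begin{equation}\label{second}
\frac{d^2}{dt^2}\mathcal G(u+th,\mathbf x,\beta)\Big|_{t=0}=h^TDh+G''(\dot P,\dot P)-2\Big(\sum_jh_jD_{jj}\Big)\sum_S\dot P_S .
\end{equation}
Each $\sqrt{A_iA_i'}$ is concave. Hence $G''$ is bounded below by the Hessian of its first term:
\begin{equation}\label{hess}
G''(\dot P,\dot P)\ge-\frac14\sqrt{A_0A_0'}\,\bigg(\frac{A_0(\dot P)}{A_0(P)}-\frac{A_0'(\dot P)}{A_0'(P)}\bigg)^2=:-(b\cdot h)^2 .
\end{equation}
The vector $b$ is also uniformly bounded.

Suppose that $\mathcal G>0$ at some point with $\beta=\beta_0\in(0,\beta_1)$. For $\beta_0\le\beta\le\beta_1$ consider
\begin{equation}\label{pen}
\mathcal G(u,\mathbf x,\beta)-\kappa(\beta_1-\beta)-\eta\log\Lambda-\epsilon\sqrt{1+|u|^2}.
\end{equation}
Fix $\kappa>0$ so small that (\ref{pen}) is positive somewhere for all small $\eta,\epsilon>0$. By translation invariance we may take $x_1=0$. The set where (\ref{pen}) is nonnegative is then compact, so a positive maximum is attained. By hypothesis this is not at $\beta=\beta_1$. The $\beta$-derivative there is therefore at most zero, that is,
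\begin{equation}\label{neg}
\sum_{j<k}D_{jk}\ell_{jk}\le-\kappa .
\end{equation}
At the maximum, (\ref{first})--(\ref{hess}) give
$$
D_{jj}=O(\epsilon),\qquad h^TDh\le(b\cdot h)^2+O(\epsilon)|h|^2 .
$$
Stationarity in the real or complex variables $x_j$ gives (\ref{st}) with $c_{jk}=\eta\ell_{jk}/(\beta\Lambda^2)$.

Keep $\eta$ fixed and let $\epsilon\to0$. Since $\eta\log\Lambda\le\sup\mathcal G$, the maximising $\mathbf x$ stay in a compact set of lists of distinct points. Pass to a subsequence along which $\mathbf x$, $\beta$, $D$ and $b$ converge. The limit satisfies (\ref{neg}), and also the hypotheses of Lemma \ref{L6} with $\theta=\eta/\beta_0$. Thus $\kappa\le C_n\eta/\beta_0$, which is false for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
In the setting of \S\ref{S2.1} take $e^{u_j}=\mu_j$ for $j\ge3$, with $u_1,u_2$ arbitrary. Up to a common positive factor, the three terms of (\ref{tri}) are
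$$
\sqrt{P(1,2\in S)\,P(1,2\notin S)},\qquad\sqrt{P(1\in S,\,2\notin S)\,P(1\notin S,\,2\in S)},\qquad\sum_T\sqrt{P_{T\cup\{1\}}P_{T\cup\{2\}}},
$$
where $T\subset\{3,\dots,n\}$ and $|T|=N-1$. So (\ref{tri}) is a pair of inequalities of the form (\ref{pt}). They hold at $\beta=4$, and hence for $0<\beta\le4$.
\end{proof}

\subsection{Cases (1) and (2)}\label{S2.3}
We now estimate $B$. The estimates of this subsection, up to Proposition \ref{P10}, hold for every $\beta>0$.

In both cases the weight is $e^{-\beta U(z)}d^2z$ with $U(z)=KV(z/\sqrt K)$. In case (2), $K=N$. In case (1) let $\zeta$ be the stereographic coordinate in which a hemisphere is the unit disk, and put $z=\sqrt K\zeta$. The weight is then $(1+|\zeta|^2)^{-\beta(N-1)/2-2}d^2z$, so we take
$$
V(\zeta)=\tfrac12\log(1+|\zeta|^2),\qquad K=N-1+4/\beta,\qquad\Omega=\{|\zeta|<2\}.
$$
Write $\Omega_K=\sqrt K\,\Omega$ and $\sigma=\frac12\nabla^2U$. We use the following two properties.
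\begin{itemize}
\item[(a)] $\sigma\le C$ on $\C$. The set $\Omega_K$ has diameter at most $C\sqrt K$, and on it $\sigma\ge\sigma_0>0$ and $|\nabla\sigma|\le C/\sqrt K$.
\item[(b)] There is a continuous subharmonic function $U^*\le U$, equal to $U$ on $\Omega_K$, such that $U^*(z)-K\log|z|$ is bounded near infinity.
\end{itemize}
For (b), in case (1) take $U^*=U$. In case (2) let $\mu_V$ be the equilibrium measure, that is, the probability measure minimising $-\iint\log|z-z'|\,d\nu\,d\nu+2\int V\,d\nu$. It has compact support. For a suitable constant $c$ the function $V^*(z)=\int\log|z-z'|\,d\mu_V(z')+c$ is continuous, is at most $V$, and equals $V$ on the support \cite[Ch.~I]{ST97}. Take $U^*(z)=KV^*(z/\sqrt K)$.

We must allow for fixed charges $q_j>0$ at arbitrary points $a_j\in\C$. Thus we consider $M\ge1$ particles with probability density
\begin{equation}\label{p}
p(z_1,\dots,z_M)\propto|\Delta(z_1,\dots,z_M)|^\beta\prod_{l=1}^M\Big(e^{-\beta U(z_l)}\prod_j|z_l-a_j|^{\beta q_j}\Big),\qquad Q:=\sum_jq_j=N-M .
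\end{equation}
Let $\rho(z)=M\int p(z,T)\,dT$ be the one-point density with respect to area, and let $\D(z,r)$ denote a closed disk. Constants $C$ may depend on $\beta,V,\Omega$ and $Q$, but not on $N$, the $a_j$ or the individual $q_j$.

The first lemma is a form of the isotropic averaging bound of Thoma \cite{Th24}. We include a proof because the uniformity in the fixed charges is essential.

\begin{lemma}\label{L7}
We have $\rho\le C$ on $\C$, with $C$ independent also of $Q$.
\end{lemma}

\begin{proof}
The function $\rho$ is continuous and tends to zero at infinity, so it attains its maximum at some $z_0$. Let $m(T)$ be the number of points of $T$ in $\D_0=\D(z_0,\frac12)$. Each of them raises the mean of $\log p(\cdot,T)$ over the circle $|z-z_0|=1$, relative to the value at the centre, by at least $\beta\log2$. The other logarithms are subharmonic, and $\sigma\le C$. By Jensen's inequality the mean of $p(\cdot,T)$ over this circle is therefore at least $C^{-1}2^{\beta m(T)}p(z_0,T)$. Integrating over $T$, and using the maximality of $\rho(z_0)$,
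$$
M\int2^{\beta m(T)}p(z_0,T)\,dT\le C\rho(z_0).
$$
So for a suitable constant $m_0$, the $T$ with $m(T)\le m_0$ contribute at least half of $\rho(z_0)$. Subharmonicity likewise gives $p(z_0,T)\le C\int_{\D_0}p(z,T)\,d^2z$. With $\mathcal N$ the number of particles in $\D_0$, it follows that
$$
\tfrac12\rho(z_0)\le C\,\E\big[\mathcal N;\ \mathcal N\le m_0+1\big]\le C(m_0+1).\qedhere
$$
\end{proof}

Next we show that the plasma is locally neutral on average. Let $\lambda(z)$ be the mean of $\log|\cdot|$ over $\D(z,1)$. It equals $\log|z|$ for $|z|\ge1$ and $(|z|^2-1)/2$ for $|z|\le1$. Define the smoothed potential
$$
\Phi(z)=\sum_{l=1}^M\lambda(z-z_l)-U^*(z).
$$
Much finer results are known without fixed charges \cite{AS21,LLZ24}. The identity (\ref{lag}) below is of the kind used for weighted Lagrange polynomials in \cite{AR23}.

\begin{lemma}\label{L8}
There are constants $R,C$ such that, whenever $\D(y,R)$ and $\D(z,R)$ lie in $\Omega_K$,
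$$
|\E\Phi(z)-\E\Phi(y)|\le C\log(2+|z-y|).
$$
\end{lemma}

\begin{proof}
Fix $y\in\Omega_K$ and write $\langle z\rangle=2+|z-y|$. Let $T_l$ be the list of particles other than $z_l$, and put
$$
u_l(z)=\frac1\beta\log\frac{p(z,T_l)}{p(z_l,T_l)}.
$$
For any measurable map $\tau:\C\to\C$, Lemma \ref{L7} gives
\begin{equation}\label{lag}
\E\sum_l\langle z_l\rangle^{-3}e^{\beta u_l(\tau(z_l))}=\int\langle z\rangle^{-3}\rho(\tau(z))\,d^2z\le C .
\end{equation}
Let $s_l$ and $s_l'$ be the means of the positive part $u_l^+$ over $\D(y,1)$ and $\D(z_l,2)$ respectively. Set
$$
\Xi=1+\sum_l\langle z_l\rangle^{-3}\big(e^{\beta s_l}+e^{\beta s_l'}\big).
$$
Jensen's inequality, the bound $e^{\beta u^+}\le1+e^{\beta u}$ and (\ref{lag}) show that $\E\Xi\le C$. By definition,
\begin{equation}\label{sl}
s_l,\ s_l'\le\beta^{-1}\big(\log\Xi+3\log\langle z_l\rangle\big).
\end{equation}

We first bound $\Phi$ from below near the particles. Let a tilde denote the mean over a disk of radius one, and let $z\in\D(z_l,1)$. Since $u_l(z_l)=0$ and $\nabla^2u_l\ge-C$, the mean of $u_l$ over $\D(z_l,2)$ is at least $-C$. The mean of its negative part there is thus at most $s_l'+C$. As $\D(z,1)\subset\D(z_l,2)$, we get
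$$
\tilde u_l(z)-\tilde u_l(y)\ge-4(s_l'+C)-s_l .
$$
On the other hand $\tilde U(z)\ge U^*(z)$ by (b), and $\tilde U(y)\le U^*(y)+C$ by (a) and (b). Also $|\lambda(z-a)-\lambda(y-a)|\le2\log\langle z\rangle$ for every $a$. Using this for $a=z_l$ and for the $a_j$ gives
$$
\tilde u_l(z)-\tilde u_l(y)\le\Phi(z)-\Phi(y)+C\log\langle z\rangle .
$$
With (\ref{sl}), these inequalities provide a constant $A$ such that
\begin{equation}\label{near}
\Phi(z)\ge\Phi(y)-\frac5\beta\log\Xi-A\log\langle z\rangle,\qquad z\in\mathcal K:=\bigcup_l\D(z_l,1).
\end{equation}

Since $K-M$ is bounded we may enlarge $A$ so that $A>K-M$. Put $R=\sqrt{A/\sigma_0}$, suppose $\D(y,R)\subset\Omega_K$, and let
$$
F(z)=\Phi(z)+A\,\lambda\big((z-y)/R\big).
$$
The added term differs from $A\log\langle z\rangle$ by a bounded amount. Its Laplacian is $2\sigma_0\le\nabla^2U^*$ on $\D(y,R)$ and is zero elsewhere. Hence $F$ is superharmonic outside $\mathcal K$. It is continuous and tends to $+\infty$ at infinity, so its minimum over $\C$ is attained on $\mathcal K$. Therefore (\ref{near}) holds for all $z\in\C$, after subtracting a further constant on the right. Take expectations, using $\E\log\Xi\le C$, and then interchange $y$ and $z$.
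\end{proof}

The third ingredient is a lower bound on variances. It is an inhomogeneous form of Mermin's bound on the structure factor \cite{Me68a}. Below $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$.

\begin{lemma}\label{L9}
Let $h(z)=\beta\log(|z-x|/|z-y|)$ and $L=\sum_lh(z_l)$. For every smooth, compactly supported $v:\C\to\C$,
\begin{equation}\label{CR}
\Var L\ge\int\Big(2\Re(v\,\partial h)-|\bar\partial v|^2-\frac\beta2\sigma|v|^2\Big)\rho\,d^2z .
\end{equation}
\end{lemma}

\begin{proof}
Replace each distance $|\cdot|$ in (\ref{p}) by $(|\cdot|^2+\epsilon)^{1/2}$. Then $p$ is positive and $C^3$, and $\log p+\beta\sum_lU(z_l)$ is plurisubharmonic. By dominated convergence as $\epsilon\to0$, it is enough to treat this density. Write $v_l=v(z_l)$ and $W=p^{-1}\sum_l\partial_l(v_lp)$. Integration by parts gives $\E[WF]=-\E\sum_lv_l\partial_lF$. In particular $\E W=0$ and $\E[WL]=-\int v\,\partial h\,\rho\,d^2z$. Moreover
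$$
\partial_l\overline W=p^{-1}\bar\partial_l\big(p\,\partial_l\bar v_l\big)+\sum_k\bar v_k\,\partial_l\bar\partial_k\log p .
$$
Taking $F=\overline W$ and integrating by parts once more,
$$
\E|W|^2=\E\sum_l|\bar\partial v(z_l)|^2-\E\sum_{k,l}v_l\bar v_k\,\partial_l\bar\partial_k\log p\le\int\Big(|\bar\partial v|^2+\frac\beta2\sigma|v|^2\Big)\rho\,d^2z .
$$
Here we used plurisubharmonicity and $\partial\bar\partial U=\sigma/2$. Now expand $\E|L-\E L+W|^2\ge0$.
\end{proof}

\begin{proposition}\label{P10}
Let $\beta>0$. Condition the ensemble of case (1) or (2) to have particles at any $m\le N-2$ given points. For the resulting ensemble,
$$
B(x,y)\le C(r_xr_y)^{-\beta/8},\qquad r_x=\max\big\{1,\ \min\big(|x-y|,\ \dist(x,\C\setminus\Omega_K)\big)\big\},
$$
with $r_y$ defined likewise and $C$ depending only on $\beta,V,\Omega,m$.
\end{proposition}

For Laughlin states $B$ is the normalised density matrix in the singular gauge of Girvin and MacDonald \cite{GM87}. The decay $|x-y|^{-\beta/4}$ is the one that they derived from the assumption of screening.

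\begin{proof}
We may assume $x\ne y$. Let $M=N-m-1$, let $\mu$ be the conditioned weight, and put
$$
\psi(t)=\log\int|\Delta(x,T)|^{\beta t}|\Delta(y,T)|^{\beta(1-t)}\,d\mu^{\otimes M}(T),\qquad0\le t\le1 .
$$
For $0<t<1$ we have $\psi''(t)=\Var L$ in an ensemble (\ref{p}) with $Q=m+1$. Its fixed charges are the $m$ conditioned particles, a charge $t$ at $x$ and a charge $1-t$ at $y$. Since
$$
\log B(x,y)=\psi(\tfrac12)-\tfrac12\big(\psi(0)+\psi(1)\big)\le-\tfrac18\inf_{0<t<1}\psi''(t),
$$
it suffices to show that
\begin{equation}\label{var}
\Var L\ge\beta\log(r_xr_y)-C .
\end{equation}

In (\ref{CR}) take
$$
v(z)=\frac{\eta_x(z)}{\sigma(x)\,(\bar z-\bar x)}-\frac{\eta_y(z)}{\sigma(y)\,(\bar z-\bar y)}.
$$
The first term is omitted if $r_x\le16+2R$, in which case $\log r_x$ is bounded. Otherwise, with $s=|z-x|$, the cutoff $\eta_x$ is smooth, takes values in $[0,1]$, is supported in $1\le s\le r_x/4$, equals $1$ for $2\le s\le r_x/8$, and has $j$-th derivatives $O(s^{-j})$ for $j=1,2$. The second term is specified in the same way. The two supports are disjoint.

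We have $\partial h=\frac\beta2\big(\frac1{z-x}-\frac1{z-y}\big)$. On the support of $\eta_x$ we have $|z-y|\ge3r_x/4$, and $\sigma(z)=\sigma(x)+O(s/r_x)$ by (a). So the bracket in (\ref{CR}) is there at least
$$
\frac\beta2\phi(z)-\frac C{s\,r_x}-\frac C{s^4},\qquad\phi(z)=\frac{\eta_x(z)}{\sigma(x)s^2}.
$$
By Lemma \ref{L7} the last two terms contribute $O(1)$ to the integral. For the first, with $\tilde\phi$ the mean of $\phi$ over unit disks, the definition of $\Phi$ gives
$$
\int\tilde\phi\,\rho\,d^2z-\frac1\pi\int\phi\,\sigma\,d^2z=\frac1{2\pi}\int\big(\E\Phi(z)-\E\Phi(x)\big)\nabla^2\phi\,d^2z .
$$
The second derivatives of $\phi$ are $O((1+s)^{-4})$, so the right hand side is $O(1)$ by Lemma \ref{L8}. For the same reason $\tilde\phi-\phi=O((1+s)^{-4})$. Using Lemma \ref{L7} again,
$$
\int\phi\,\rho\,d^2z=\frac1\pi\int\phi\,\sigma\,d^2z+O(1)=2\log r_x+O(1).
$$
The support of $\eta_y$ is treated identically, and (\ref{var}) follows.
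\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By continuity we may suppose that all the points are distinct. Write $X=(x_1,\dots,x_k)$ and $Y=(y_1,\dots,y_l)$. Let $\rho_{a,b}$ be the correlation function at $(x_1,\dots,x_a,y_1,\dots,y_b)$, with $\rho_{0,0}=1$. Then
$$
\frac{\rho_{(k+l)}(X,Y)}{\rho_{(k)}(X)\rho_{(l)}(Y)}=\prod_{a=1}^k\prod_{b=1}^lg_{ab},\qquad g_{ab}=\frac{\rho_{a,b}\,\rho_{a-1,b-1}}{\rho_{a,b-1}\,\rho_{a-1,b}} .
$$
Here $g_{ab}$ is the function $g(x_a,y_b)$ of the ensemble conditioned at $x_1,\dots,x_{a-1},y_1,\dots,y_{b-1}$. Let $B_{ab}$ be the corresponding value of $B$. Theorem \ref{T1} gives $g_{ab}\le4$ and $|g_{ab}-1|\le3B_{ab}$. Hence the product differs from $1$ by at most $4^{kl}\sum_{a,b}B_{ab}$.

In case (2), Proposition \ref{P10} now gives the result. In case (1), $g_{ab}$ and $B_{ab}$ are unchanged when all the points are rotated together. For each pair $a,b$ we can therefore choose the projection so that $x_a$ and $y_b$ lie in $|\zeta|\le1$. Since $K\ge N/2$ and $d\le\sqrt N$, both $r_{x_a}$ and $r_{y_b}$ are then at least $\max(1,d/\sqrt2)$. This gives (\ref{cl}).
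\end{proof}

\subsection{Case (3)}
On the line at $\beta=4$, the function $B$ satisfies the exact sum rule
\begin{equation}\label{sum}
\int B(x,y)^2\rho_{(1)}(y)\,d\mu(y)=1 .
\end{equation}
This comes from the classical Pfaffian structure \cite{dB55}, \cite[Ch.~6]{Fo10}, as follows. On polynomials of degree less than $2N$ consider the linear functionals $e_t:f\mapsto f(t)$ and $e_t':f\mapsto f'(t)$, and the two-form $\omega=\int e_t\wedge e_t'\,d\mu(t)$. Let $\mathrm{vol}$ be the top form taking the value one on the monomial basis. The confluent Vandermonde determinant gives
$$
\frac{\omega^N}{N!}=Z_0\,\mathrm{vol},\qquad e_x\wedge e_y\wedge\frac{\omega^{N-1}}{(N-1)!}=(y-x)H(x,y)\,\mathrm{vol}.
$$
Contracting the identity $e_x\wedge\omega^N=0$ with a polynomial $f$ then shows that
$$
Z_0f(x)=\int\Big(f(y)\,\frac{\partial}{\partial y}\big[(y-x)H(x,y)\big]-f'(y)\,(y-x)H(x,y)\Big)d\mu(y).
$$
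Choose $f=H(x,\cdot)$, which has degree $2N-2$. We get $Z_0Z_1(x)=\int H(x,y)^2d\mu(y)$, and this is (\ref{sum}).

\begin{proof}[Proof of Theorem \ref{T4}]
For $\beta=4$, combine (\ref{sum}) with Theorem \ref{T1}. For any $\beta$, the integrals of $\rho_{(1)}(y)$ and $g(x,y)\rho_{(1)}(y)$ against $\mu$ are $N$ and $N-1$. So (\ref{line}) is equivalent to
\begin{equation}\label{line2}
(N-1)\sqrt{Z_0Z_1(x)}\le\int\sqrt{Z_2(x,y)Z_1(y)}\,d\mu(y).
\end{equation}
As in \S\ref{S2.1}, it suffices to treat $\mu=\sum_{j=2}^ne^{u_j}\delta_{x_j}$, with $x_1=x,x_2,\dots,x_n$ real and distinct. In the notation (\ref{P}), the inequality (\ref{line2}) then reads
$$
(N-1)\sqrt{P(1\in S)\,P(1\notin S)}\le\sum_{j=2}^n\sqrt{P(1\in S,\,j\in S)\,P(1\notin S,\,j\in S)}.
$$
This has the form (\ref{pt}), so Proposition \ref{P5} with $\mathbb F=\R$ extends it to $0<\beta<4$.
\end{proof}

\subsection{The large $N$ limit}

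\begin{proof}[Proof of Corollary \ref{C3}]
Use the coordinate $z$ of \S\ref{S2.3}, and take correlation functions with respect to area. As $N\to\infty$, the chordal distance tends to $|z-z'|$ and the density tends to $1/\pi$, uniformly on compact sets. Applying Lemma \ref{L7} to successively conditioned ensembles gives $\rho_{(k)}\le C^k$. Hence the processes are tight. Along a convergent subsequence the correlation functions converge weakly to those of the limit, which obey the same bound.

Every Euclidean motion is a locally uniform limit of isometries of the spheres. For a translation by $a$, use $z\mapsto(z+a)/(1-\bar az/K)$. So the limit is invariant. Integrating (\ref{cl}) against a product of nonnegative test functions of $X$ and of $Y$ with small supports shows that (\ref{cl}) persists almost everywhere in the limit.

Let $F$ be a bounded function of the configuration in a bounded set. By inclusion-exclusion,
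$$
F=\sum_{k\ge0}\frac1{k!}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}f_k(z_{j_1},\dots,z_{j_k}),\qquad|f_k|\le2^k\sup|F|,
$$
where $f_k$ vanishes unless all its arguments lie in that set. Let $F'$ be a second such function, translated by $a$, with coefficients $f_l'$. Once the two sets are disjoint, the covariance of $F$ and $F'$ is
$$
\sum_{k,l\ge1}\frac1{k!\,l!}\int f_k(X)f_l'(Y)\big(\rho_{(k+l)}(X,Y)-\rho_{(k)}(X)\rho_{(l)}(Y)\big)\,dX\,dY .
$$
The terms are bounded by $C^{k+l}/(k!\,l!)$, and each tends to zero as $|a|\to\infty$. This proves mixing. Finally $\E\Psi(a)=0$ by invariance under rotations about $a$, so the last assertion is (\ref{cl}) with $k=l=2$.
\end{proof}

Several questions are left open. We have not shown that the limit point is unique. The true decay of the correlations is expected to be much faster than $d^{-\beta/4}$, which is the decay of the half charge integral. Also, the homogeneous plasma should remain a fluid far beyond $\beta=4$, and in particular at the fermionic Laughlin value $\beta=6$. The examples below show that (\ref{main}) is not available there for general weights.

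\appendix
\section*{Appendix}
\renewcommand{\thesection}{A}
\setcounter{equation}{0}

Here we show that the value $\beta=4$ is sharp in Theorems \ref{T1} and \ref{T4}.

For the first, take $N=2$, $\mu=\delta_1+\delta_{-1}$, $x=i$ and $y=-i$. Then $Z_0=Z_2(x,y)=2^\beta$ and $Z_1(x)=Z_1(y)=H(x,y)=2^{1+\beta/2}$. Hence $g=2^{\beta-2}$ and $B=1$. So (\ref{main}) is an equality at $\beta=4$ and fails for $\beta>4$.

For the second, we show that when $\beta>4$ the left hand side of (\ref{line}) is unbounded as $N$ and $\mu$ vary. Let $2N-1=3^k$. For words $a\in\{-1,0,1\}^k$ and small $\epsilon>0$ put
$$
x_a=\sum_{i=1}^ka_i\epsilon^i,\qquad\mu=\sum_a\Big(\prod_{b\ne a}|x_a-x_b|^{-\beta/2}\Big)\delta_{x_a}.
$$
Let $s_a=1$ if $x_a$ is occupied and $s_a=-1$ otherwise. The probability of a configuration is proportional to
\begin{equation}\label{spin}
\prod_{a<b}|x_a-x_b|^{\beta s_as_b/4},
\end{equation}
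subject to $\sum_as_a=1$. Conditioning on a particle at $x$, and letting $x\to\infty$, gives (\ref{spin}) subject to $\sum_as_a=-1$. This is the image of the first law under $s\mapsto-s$. With $m_a=\E s_a$, the left hand side of (\ref{line}) therefore tends to
\begin{equation}\label{hel}
\sum_a\bigg(\sqrt{\frac{1+m_a}2}-\sqrt{\frac{1-m_a}2}\bigg)^2=\sum_a\Big(1-\sqrt{1-m_a^2}\Big)\ge\frac12\sum_am_a^2 .
\end{equation}

Regard the words as the leaves of a ternary tree, and let $s_v$ be the sum of the $s_a$ below a vertex $v$. This is an odd integer. As $\epsilon\to0$, up to a factor independent of the configuration, (\ref{spin}) is asymptotic to
$$
\prod_{v\ \mathrm{internal}}\epsilon^{\beta s_v^2/8}\,2^{\beta s_{v_-}s_{v_+}/4},
$$
where $v_\pm$ are the two outer children of $v$. In the limit every $s_v$ equals $\pm1$, and these variables form a Markov chain on the tree. Exactly one child of $v$ has the sign opposite to $s_v$. With $c=2^{\beta/2}$, it is the middle child with probability $c/(c+2)$, and each outer child with probability $1/(c+2)$. The conditional means of the three children are thus $s_v$ times $c/(c+2)$, $(2-c)/(c+2)$ and $c/(c+2)$. It follows that
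$$
\lim_{\epsilon\to0}\sum_am_a^2=\bigg(\frac{2c^2+(c-2)^2}{(c+2)^2}\bigg)^k=\bigg(1+\frac{2c(c-4)}{(c+2)^2}\bigg)^k .
$$
This is the quantity appearing in the Kesten--Stigum criterion \cite{KS66}. For $\beta>4$ we have $c>4$, and so (\ref{hel}) can be made as large as a positive power of $N$.

\end{document}
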